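\documentclass[a4paper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\vn}{\mathbf{n}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\win}{win}
\DeclareMathOperator*{\avg}{avg}

\title{Hierarchically Exchangeable Prophets: Exact Ratios\\for Nested Arrivals and Their Rate of Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A gambler who selects one value online from an exchangeable sequence can secure a $1/e$ fraction of the expected maximum. Correa et al.\ (ITCS, 2021) showed that this is tight even for i.i.d.\ values whose distribution is drawn from a known prior. We ask what happens when the distribution is redrawn every day from a law that is itself hidden, and more generally when the values are hierarchically exchangeable with $d$ levels.
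We first determine the worst-case ratio when the groups at each level arrive one after another. It equals $\gamma_d=\Phi_d(0)$, where $\Phi_0=1$ and $\Phi_d(c)=\exp(-\int_c^1\mathrm{d}z/\Phi_{d-1}(z))$ on $[0,1]$; for two levels it is $e^{1-e}\approx0.179$. This ratio is achieved by a rule that does not know the distribution and stores a single value, and knowing the prior does not improve it.
We then identify $-\ln\gamma_d$ as the expected minimum of a branching random walk and deduce that $\gamma_d\sim C e^{-d/e}d^{-3/(2e)}$. An additional level thus asymptotically costs a factor of $e^{1/e}$ rather than $e$.
Finally, we show that a ratio of $\exp(-d/e-O(\sqrt{d\ln d}))$ remains achievable when the groups are interleaved in any fixed order known to the gambler.
\end{abstract}

\section{Introduction}

A prophet inequality compares a \emph{gambler}, who sees non-negative random variables one at a time and may stop and keep the current one, with a \emph{prophet}, who takes their maximum. Such inequalities are a basic tool in the analysis of posted prices. The best ratio between the two expected rewards depends on what is assumed about the joint distribution. It is $1/2$ for independent variables with known distributions~\cite{KS78,SC84}, and about $0.745$ if these distributions are identical~\cite{HK82,CFHOV17}.

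For i.i.d.\ variables from an unknown distribution the ratio drops to $1/e$~\cite{CDFS19}. Correa, D\"utting, Fischer, Schewior, and Ziliotto~\cite{CDFSZ} proved that it stays at $1/e$ if the distribution is drawn from a known prior. Together with a guarantee of Elton and Kertz~\cite{EK91}, this makes $1/e$ the tight ratio for exchangeable sequences. The motivating example in~\cite{CDFSZ} is a seller who understands demand on good days and on bad days but cannot tell which kind of day it is.

That example lasts for a single day. An unsold item can, however, be offered again tomorrow, when the state of the market has been drawn afresh, and the seller may not know how common good days are. The values within a day are then exchangeable, and so are the days as wholes, but the sequence of all values is not. Days may in turn be grouped into seasons, and so on. With $d$ levels this is the hierarchical model of Bayesian statistics, whose symmetry is known as \emph{hierarchical exchangeability}~\cite{AP14}. What is the tight prophet inequality for $d$ levels? To our knowledge this has not been asked for any $d\ge2$. Since the gambler has to pick the right season, then the right day, and then the right buyer, a natural guess is $e^{-d}$.

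\subsection{Our Contribution}

We answer the question exactly for every $d$, and the answer is exponentially larger than this guess. Define functions on $[0,\infty)$ and constants $\gamma_d$ by
\begin{equation}\label{eq:phi}
\Phi_0(c)=\max\{1,c\},\qquad \Phi_d(c)=\exp\left(\int_1^c\frac{\mathrm{d}z}{\Phi_{d-1}(z)}\right),\qquad \gamma_d=\Phi_d(0).
\end{equation}
The first three constants are
\[
\gamma_1=\frac1e\approx0.368,\qquad \gamma_2=e^{1-e}\approx0.179,\qquad \gamma_3=\exp\left(-\int_0^1e^{e^x-1}\dd x\right)\approx0.098 .
\]

\paragraph{Nested Arrivals.}
Suppose that, at every level, each group is finished before the next one begins. We show that $\gamma_d$ is the tight ratio in the worst case over group sizes, and give a recursion for the tight ratio at any fixed sizes (Theorems~\ref{thm:main} and~\ref{thm:upper}). The optimal rule fixes a set of positions in advance and accepts the first record that falls into this set. It stores only the running maximum and the current position.

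The guess $e^{-d}$ overlooks that a gambler who leaves a promising day empty-handed has not yet lost. We therefore solve a more general problem in which never stopping earns a consolation prize $c$. The value of this problem for large groups is $\Phi_d(c)$.

The constants have a probabilistic meaning. In a population where everyone has children at rate one, $-\ln\gamma_d$ is the expected time of the first birth in generation $d$. Known results on branching random walks then give $\gamma_d\sim Ce^{-d/e}d^{-3/(2e)}$ (Theorem~\ref{thm:brw}), so that $\gamma_{d+1}/\gamma_d\to e^{-1/e}\approx0.692$.

We also consider a gambler who first observes $\beta$ sample groups per top-level group. For $d\geq2$, $\beta\le1/4$, and group sizes tending to infinity we find the tight ratio (Theorem~\ref{thm:samples}). For small $\beta$ it is $(1+\beta)\gamma_d$, which extends the bound of $(1+\beta)/e$ in~\cite{CDFSZ}.

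\paragraph{Arbitrary Orders.}
If the groups are market segments rather than days, their members will arrive interleaved. For every fixed order known to the gambler we obtain a ratio of $\exp(-d/e-O(\sqrt{d\ln d}))$ (Theorem~\ref{thm:order}). Nested arrivals are thus the worst case up to lower-order terms in the exponent. The proof uses a convexity argument to compare the record probabilities of an arbitrary order with independent exponential variables. We do not know whether $\gamma_d$ itself is achievable in every order.

\paragraph{Known Prior.}
Our upper bound holds for hierarchical models in which every distribution has finite support and the prior is known. As a corollary, for independent days, each exchangeable with its own known joint distribution, the tight ratio is $1/(1+e)$ (Corollary~\ref{cor:indep}).

\subsection{Further Related Work}

\paragraph{Prophet Inequalities with a Hidden State.}
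The closest work is~\cite{CDFSZ}, which contains the case $d=1$ of our upper bound. We follow its combination of Ramsey's theorem with a minimax argument, which builds on~\cite{CDFS19}. Related reductions to comparison-based algorithms appear in~\cite{MSM85,GST23}. Recent work refines the case $d=1$ by bounding the number $k$ of candidate distributions. Fischer and Schewior~\cite{FS26} show that the ratio is then $1/e+k^{-2/3+o(1)}$, and AmaniHamedani et al.~\cite{AAIKS26} independently give polynomial bounds within a broader Bayesian framework. Other models of correlation include linear correlations~\cite{ISW20} and a common hidden base or scale~\cite{CFJ26}.

\paragraph{Secretary Problems.}
Our problem reduces to a version of the secretary problem~\cite{Fer89} in which the arrival order is a random automorphism of a tree. Kesselheim, Kleinberg, and Niazadeh~\cite{KKN15} obtain constant guarantees for non-uniform orders in which every triple is ordered almost uniformly. This condition fails here, because two buyers of one day are never separated by a buyer of another. In group-interview problems~\cite{HY00} a whole group is seen before a decision is due. The secretary problem with samples in uniformly random order is studied in~\cite{CCES24}.

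\paragraph{Branching Random Walks.}
Up to a change of variables, \eqref{eq:phi} is the recursion for the generating functions of recursive trees of bounded height~\cite{Drm09}. The asymptotics we need are due to Addario-Berry and Ford~\cite{ABF13} and A\"id\'ekon~\cite{Aid13}. Our contribution on this point is the link to optimal stopping.

\section{Preliminaries}\label{sec:prelims}

Write $[k]=\{1,\dots,k\}$ and $x^+=\max\{x,0\}$, and let $\avg$ denote the average over a finite set.

\paragraph{Trees.}
A \emph{shape} of depth $d$ is a vector $\vn=(n_1,\dots,n_d)$ of positive integers. We put $\vn'=(n_2,\dots,n_d)$, and write $\vn\to\infty$ if $d$ is fixed and $\min_in_i\to\infty$. The tree of shape $\vn$ has the elements of $[n_1]\times\dots\times[n_j]$ as its nodes of depth $j$, with the empty sequence $\varnothing$ as the root. Let $L$ be the set of its $N=n_1\cdots n_d$ leaves, $L(z)$ the set of leaves below node $z$, and $v^j=(v_1,\dots,v_j)$ the ancestor of leaf $v$ at depth $j$. From now on, a \emph{group} is one of the $n_1$ subtrees of the root.

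Choosing for each inner node $z$ a permutation $\pi_z$ of the indices of its children defines an \emph{automorphism} $\sigma(v)=(\pi_{v^0}(v_1),\dots,\pi_{v^{d-1}}(v_d))$ of $L$. Distinct choices give distinct automorphisms.

\paragraph{Hierarchical Models.}
A family $(X_v)_{v\in L}$ of non-negative integrable random variables is \emph{hierarchically exchangeable} if its distribution is invariant under all automorphisms.

Let $\mathcal P_0=\R_+$, and let $\mathcal P_{j+1}$ be the set of finitely supported distributions on $\mathcal P_j$. A \emph{finite hierarchical prior} is an element of $\mathcal P_{d+1}$. The root draws a parameter in $\mathcal P_d$ from the prior, the children of each node draw their parameters independently from the parameter of that node, and $X_v$ is the parameter of leaf $v$. The resulting family is hierarchically exchangeable. For $d=1$ this is the model with a prior of~\cite{CDFSZ}.

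\paragraph{Stopping Rules.}
Except in Section~\ref{sec:order}, the leaves arrive in lexicographic order, which we call the \emph{nested order}. A stopping rule consists of functions $r_1,\dots,r_N$, where $r_i(x_1,\dots,x_i)$ is the probability of stopping at step $i$ given the values so far and given that this step is reached. The rule is \emph{rank-based} if, on distinct arguments, each $r_i$ depends only on their relative order. We write $X_\tau$ for the selected value, which is zero if the rule never stops. The rule has \emph{guarantee} $\alpha$ if $\E[X_\tau]\ge\alpha\,\E[\max_vX_v]$.

\paragraph{Shuffles.}
The \emph{shuffle} of a vector $x=(x_v)_{v\in L}$ with distinct entries is the family $X_v=x_{\sigma(v)}$ for a uniformly random automorphism $\sigma$. In our lower bounds we break ties by independent uniform tags, which preserves hierarchical exchangeability. Applying an independent random automorphism does not change the distribution of a hierarchically exchangeable family, so every such family is a mixture of shuffles. Hence a rank-based rule that selects the maximum of every shuffle with probability at least $\alpha$ has guarantee $\alpha$ for all hierarchically exchangeable families.

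\section{Nested Arrivals}\label{sec:nested}

A leaf is a \emph{record} if its value exceeds all earlier values. For $A\subseteq L$, the \emph{record rule} $R_A$ stops at the first record in $A$.

\begin{theorem}\label{thm:main}
For a shape $\vn$ of depth $d$, let $\gamma(\vn)$ be the number defined by recursion~\eqref{eq:dp} below. There is a record rule that has guarantee $\gamma(\vn)$ for every hierarchically exchangeable family of shape $\vn$ in the nested order. Moreover, $\gamma(\vn)\ge\gamma_d$, and $\gamma(\vn)\to\gamma_d$ as $\vn\to\infty$.
\end{theorem}

We will see in Section~\ref{sec:upper} that $\gamma(\vn)$ is optimal for every shape. To describe the dependence on $d$, consider a population that starts at time $0$ with one individual, who forms generation $0$. From birth, every individual has children according to an independent Poisson process of rate one. Let $B_d$ be the time of the first birth in generation $d$.

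\begin{theorem}\label{thm:brw}
For every $d$ we have $\gamma_d=\exp(-\E[B_d])$. There is a constant $C\in(0,\infty)$ such that $\gamma_d=(C+o(1))\,e^{-d/e}\,d^{-3/(2e)}$ as $d\to\infty$.
\end{theorem}

Section~\ref{sec:structure} identifies the worst input for record rules, and Section~\ref{sec:warmup} illustrates the case $d=2$. The two theorems are proved in Sections~\ref{sec:proofmain} and~\ref{sec:proofbrw}, and Section~\ref{sec:samples} adds samples.

\subsection{Candidates and a Structural Lemma}\label{sec:structure}

Let $M_z=\max_{v\in L(z)}X_v$. A node $z\ne\varnothing$ is \emph{leading} if $M_z>M_y$ for all earlier siblings $y$ of $z$. A leaf $v$ is a \emph{candidate} if $v^1,\dots,v^d$ are all leading. In general the gambler cannot recognize a candidate when it arrives. A vector is \emph{separated} if, for any two siblings, all values below one of them exceed all values below the other.

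\begin{lemma}\label{lem:structure}
Let $X$ be the shuffle of $x$.
\begin{enumerate}
\item[(i)] Rank the children $y$ of each inner node by decreasing $M_y$. These rankings are independent and uniformly distributed.
\item[(ii)] In the nested order, every record is a candidate, and the maximum is the last candidate. If $x$ is separated, every candidate is a record.
\end{enumerate}
\end{lemma}
\begin{proof}
Applying a fixed automorphism to $x$ does not change the distribution of $X$. We may thus assume that in $x$ the children of every node are sorted by decreasing maximum. The ranking at $z$ is then the permutation $\pi_z$ in the description of $\sigma$, which proves~(i).

The leaves before $v$ are exactly those below the earlier siblings of $v^1,\dots,v^d$. If $v$ is a record and $y$ is an earlier sibling of $v^j$, then $M_{v^j}\ge X_v>M_y$, so $v$ is a candidate. If $x$ is separated, then $M_{v^j}>M_y$ implies $X_v>M_y$, which gives the converse. Finally, any leaf after the maximum lies below a later sibling of an ancestor of the maximum, and this sibling is not leading.
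\end{proof}

Let $\win(A)$ be the probability that the first candidate in $A$ exists and is the last candidate overall. By~(i), this does not depend on $x$. By~(ii), $R_A$ selects the maximum of every shuffle with probability at least $\win(A)$, with equality for separated vectors.

\subsection{Warm-Up: Two Levels}\label{sec:warmup}

The following calculation for $n_1,n_2\to\infty$ is informal and is not used in the proofs. Let the values be separated. Suppose that a fraction $t$ of the days and a fraction $s$ of the current day have passed, and accept a record if
\[
s\cdot(e+\ln t)\ge1 .
\]
Put $y=e+\ln t$. Nothing is accepted while $y<1$. Afterwards leading days occur at rate $\mathrm{d}t/t=\mathrm{d}y$, and on such a day we run the secretary rule with cutoff $1/y$. It stops with probability $1-1/y$ and finds the best value of the day with probability $(\ln y)/y$. We therefore reach time $t$ with probability $\exp(-\int_1^y(1-1/z)\dd z)=ye^{1-y}$. The best day has a uniform position and $\mathrm{d}t=e^{y-e}\dd y$, so we succeed with probability
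\[
\int_1^e ye^{1-y}\cdot\frac{\ln y}{y}\cdot e^{y-e}\dd y=e^{1-e}\int_1^e\ln y\dd y=e^{1-e}.
\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

\subsubsection{Formulation as a Recursion}

In the \emph{nested secretary problem with consolation $c\ge0$}, a rank-based rule faces the shuffle of a separated vector. It receives $1$ for selecting the maximum, $0$ for selecting any other value, and $c$ for never stopping.

For the empty shape, whose tree is a single leaf, let $V_{()}(c)=\max\{1,c\}$. For $d\ge1$ put $w_{n_1}=c$ and, for $k=n_1,\dots,1$,
\begin{equation}\label{eq:dp}
u_k=\frac{n_1w_k}{k},\qquad w_{k-1}=\Bigl(1-\frac1k\Bigr)w_k+\frac{V_{\vn'}(u_k)}{n_1}.
\end{equation}
Let $V_\vn(c)=w_0$ and $\gamma(\vn)=V_\vn(0)$. Let $A_{()}(c)$ consist of the single leaf if $c<1$ and be empty otherwise, and let $A_\vn(c)=\bigcup_k\{k\}\times A_{\vn'}(u_k)$.

\begin{lemma}\label{lem:dp}
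The value of the nested secretary problem with consolation $c$ is $V_\vn(c)$, and it is attained by the record rule for $A_\vn(c)$. For $d\geq1$, the best value among rules that do not stop in the first $m$ groups is $w_m$, and it is attained by the record rule for $\{v\in A_\vn(c):v_1>m\}$.
\end{lemma}
\begin{proof}
We use induction on $d$, the case $d=0$ being clear. Let $\xi_k$ be the rank of group $k$ among the first $k$ groups. By Lemma~\ref{lem:structure}, $\xi_1,\dots,\xi_{n_1}$ and the internal orders of the groups are independent, and $\xi_k$ is uniform on $[k]$. During group $k$, a rank-based rule knows $\xi_1,\dots,\xi_k$, the internal orders of the earlier groups, and the order of the values seen in group $k$. The maximum lies in group $k$ exactly if $\xi_k=1$ and $\xi_j>1$ for all $j>k$.

We claim that the optimal payoff after passing over $k$ groups is $w_k$, whatever the history. This holds for $k=n_1$. Suppose it holds for $k$, and consider group $k$. If $\xi_k>1$, the group contains no record and it is optimal to skip it, for a payoff of $w_k$. If $\xi_k=1$, the group contains the maximum with probability $k/n_1$, independently of its internal order and of the past. The payoff is then
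\[
\frac{k}{n_1}\Bigl(\Pr[\text{the maximum of the group is selected}]+u_k\Pr[\text{no stop in the group}]\Bigr).
\]
By induction its optimum is $\frac k{n_1}V_{\vn'}(u_k)$, attained by stopping at the first record of the group in $A_{\vn'}(u_k)$. Since $\xi_k=1$, the records of the group are the overall records that lie in it. Averaging the two cases gives $w_{k-1}$.
\end{proof}

For $c=0$ we obtain $\win(A_\vn(0))=\gamma(\vn)$, which proves the first claim of Theorem~\ref{thm:main}.

\subsubsection{Solving the Recursion}

By induction, each $\Phi_d$ is positive and continuous, and $\Phi_d(c)=c$ for $c\ge1$. We have $\Phi_1\le\Phi_0$, and the map $\Phi_{d-1}\mapsto\Phi_d$ is monotone on $[0,1]$, so $\Phi_d\le\Phi_{d-1}$ for all $d\geq1$. Thus $\Phi_d'=\Phi_d/\Phi_{d-1}\in(0,1]$. In particular, all these functions, including $\Phi_0$, are non-decreasing and $1$-Lipschitz.

\begin{lemma}\label{lem:limit}
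For every shape $\vn$ of depth $d$ we have $V_\vn\ge\Phi_d$. As $\vn\to\infty$, $V_\vn/\Phi_d\to1$ uniformly on $[0,\infty)$.
\end{lemma}
\begin{proof}
For $d=0$ the functions are equal. Let $d\ge1$. By induction, $\Phi_{d-1}\le V_{\vn'}\le(1+\eps)\Phi_{d-1}$ for some $\eps=\eps(\vn')$ that tends to zero as $\vn\to\infty$. For $k\ge2$, recursion~\eqref{eq:dp} reads $u_{k-1}=u_k+V_{\vn'}(u_k)/(k-1)$. Since $\Phi_{d-1}(u_k)\le\Phi_{d-1}(z)\le\Phi_{d-1}(u_k)+z-u_k$ for $z\ge u_k$,
\[
\ln\frac{k}{k-1}\le\int_{u_k}^{u_{k-1}}\frac{\mathrm{d}z}{\Phi_{d-1}(z)}\le\frac{1+\eps}{k-1}.
\]
The integral equals $\ln\Phi_d(u_{k-1})-\ln\Phi_d(u_k)$, and $u_{n_1}=c$. Summing gives, for all $m\in[n_1]$,
\begin{equation}\label{eq:sandwich}
\ln\frac{n_1}{m}\le\ln\frac{\Phi_d(u_m)}{\Phi_d(c)}\le(1+\eps)\Bigl(\ln\frac{n_1}{m}+\frac1m\Bigr).
\end{equation}
With $m=1$ we obtain $V_\vn(c)=V_{\vn'}(u_1)/n_1\ge\Phi_d(u_1)/n_1\ge\Phi_d(c)$.

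For the limit take $m=\lfloor\gamma_dn_1\rfloor$, which is positive for large $n_1$. For $k\le m$, \eqref{eq:sandwich} gives $\Phi_d(u_k)\ge1$ and hence $u_k\ge1$. With a consolation of at least $1$ it is optimal never to stop, so $V_{\vn'}(u_k)=u_k$ and $w_{k-1}=w_k$. Therefore
\[
V_\vn(c)=w_m=\frac m{n_1}\Phi_d(u_m)\le\Phi_d(c)\cdot\Bigl(\frac{n_1}m\Bigr)^{\eps}e^{(1+\eps)/m}.
\]
The factor multiplying $\Phi_d(c)$ does not depend on $c$ and tends to $1$.
\end{proof}

Setting $c=0$ completes the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:brw}}\label{sec:proofbrw}

Let $P_d(s)=\Pr[B_d>s]$ for $s\ge0$, so that $P_0=0$. A child of the first individual born at time $r\le s$ produces a member of generation $d+1$ by time $s$ with probability $1-P_d(s-r)$. The number of such children is Poisson distributed, and so
\begin{equation}\label{eq:poisson}
P_{d+1}(s)=\exp\Bigl(-\int_0^s(1-P_d(r))\dd r\Bigr).
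\end{equation}
We claim that
\begin{equation}\label{eq:rep}
\Phi_d(e^{-s})=\exp\Bigl(-\int_0^sP_d(r)\dd r\Bigr)=\exp\bigl(-\E[\min\{B_d,s\}]\bigr).
\end{equation}
This is true for $d=0$. If it is true for $d$, then~\eqref{eq:poisson} becomes $P_{d+1}(s)=e^{-s}/\Phi_d(e^{-s})$, and substituting $z=e^{-r}$ in~\eqref{eq:phi} proves it for $d+1$. Letting $s\to\infty$ yields $\gamma_d=\exp(-\E[B_d])$.

Put $b_d=\frac de+\frac3{2e}\ln d$. Addario-Berry and Ford~\cite[Theorems~1.1 and~1.2]{ABF13} show that there are constants $C_0,c_0>0$ with $\Pr[|B_d-b_d|\ge x]\le C_0e^{-c_0x}$ for all $d\ge1$ and $x\ge0$.

A\"id\'ekon~\cite[Theorem~1.1]{Aid13} considers supercritical non-lattice branching random walks, possibly with infinitely many children, whose first-generation displacements $Y$ satisfy
\[
\E\sum e^{-Y}=1,\qquad \E\sum Ye^{-Y}=0,\qquad \E\sum Y^2e^{-Y}<\infty .
\]
He further requires that $\E[W((\ln W)^+)^2]$ and $\E[\tilde W(\ln\tilde W)^+]$ be finite, where $W=\sum e^{-Y}$ and $\tilde W=\sum Y^+e^{-Y}$. He shows that the probability that the minimum of generation $d$ is at least $\frac32\ln d+x$ then converges for every $x$.

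Give a child born when its parent has age $r$ the displacement $Y=er-1$. The displacements form a Poisson process of intensity $1/e$ on $(-1,\infty)$. The displayed conditions follow by integration, and $W$ and $\tilde W$ have finite second moments. The minimum of generation $d$ is $eB_d-d$. Hence $\Pr[B_d-b_d\ge x]$ converges for every $x$. By the tail bound and dominated convergence, $\E[B_d]-b_d$ has a finite limit, which proves Theorem~\ref{thm:brw}.

\subsection{A Tight Bound for at Most One Sample per Four Groups}\label{sec:samples}

Now let the first $m$ groups of a hierarchically exchangeable family be samples. The gambler sees them but cannot stop in them, and the prophet receives $\max_{v:v_1>m}X_v$.

\begin{theorem}\label{thm:samples}
Let $d\ge2$ and $0<\beta\le1/4$. If $\vn\to\infty$ and $m/(n_1-m)\to\beta$, then the best guarantee in the nested order converges to
\[
\beta\cdot\Phi_d^{-1}\Bigl(\frac{1+\beta}{\beta}\,\gamma_d\Bigr).
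\]
For $\beta\le\gamma_d/(1-\gamma_d)$ this equals $(1+\beta)\gamma_d$.
\end{theorem}
\begin{proof}
Take $c=0$ in~\eqref{eq:dp} and let $\alpha=n_1w_m/(n_1-m)=mu_m/(n_1-m)$. By~\eqref{eq:sandwich}, $\Phi_d(u_m)\to\gamma_d(1+\beta)/\beta$, so $\alpha$ has the stated limit. The special case follows from $\Phi_d(u)=u$ for $u\ge1$. By Theorem~\ref{thm:upper} below, no guarantee exceeds $\alpha$. We show that for large shapes the record rule for $A=\{v\in A_\vn(0):v_1>m\}$ has guarantee $\alpha$.

Fix a shuffle and rank the groups by their maxima. The prophet receives the maximum of the group of rank $r$ with probability
\begin{equation}\label{eq:prophet}
\frac{n_1-m}{n_1}\binom m{r-1}\Big/\binom{n_1-1}{r-1}.
\end{equation}
It suffices to show that the gambler does so with at least $\alpha$ times this probability.

For $k>m$, let $q_k$ be the probability that (a)~no candidate before group $k$ lies in $A$, and (b)~viewing group $k$ as a tree of its own, its first candidate in $A$ is its maximum. Then $q_k\le\gamma(\vn')$ by~(b), and $\sum_kq_k/n_1=\win(A)=w_m$. If (a) and~(b) hold and group $k$ is leading, then its maximum is a record and is selected. The event that group $k$ is leading and has rank $r$ depends only on $\xi_k,\dots,\xi_{n_1}$. It is therefore independent of (a) and~(b), and its probability is $\frac1{n_1}\binom{n_1-k}{r-1}/\binom{n_1-1}{r-1}$. Let $J$ take the value $n_1-k$ with probability $q_k/(n_1w_m)$. The gambler then receives the maximum of the group of rank $r$ with probability at least
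\[
w_m\,\E\binom J{r-1}\Big/\binom{n_1-1}{r-1}.
\]
The function $j\mapsto\binom j{r-1}$ is non-decreasing and convex on the non-negative integers. By Jensen's inequality and~\eqref{eq:prophet}, it remains to show that $\E[J]\ge m$.

The point masses of $J$ are at most $\gamma(\vn')/(mu_m)$. Adding an independent uniform variable on $[0,1]$ gives a density with the same bound, whence $\E[J]+\frac12\ge mu_m/(2\gamma(\vn'))$. As $m\to\infty$ and $\gamma(\vn')\to\gamma_{d-1}$, we are done if $\lim u_m>2\gamma_{d-1}$.

The first-born of a generation has its first child after an expected time of $1$, so $\E[B_j-B_{j-1}]\le1$ for $j\geq1$. By~\eqref{eq:rep}, $\Phi_j'=\Phi_j/\Phi_{j-1}\ge1/e$. Since $d\geq2$, this gives $\Phi_{d-1}(z)\ge\gamma_{d-1}+z/e$, and
\[
\frac{\Phi_d(2\gamma_{d-1})}{\gamma_d}=\exp\Bigl(\int_0^{2\gamma_{d-1}}\frac{\mathrm{d}z}{\Phi_{d-1}(z)}\Bigr)\le\Bigl(1+\frac2e\Bigr)^e<5\le\frac{1+\beta}\beta .
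\]
Because $\Phi_d$ is increasing, $\lim u_m>2\gamma_{d-1}$ follows.
\end{proof}

\section{Arbitrary Arrival Orders}\label{sec:order}

We now let the leaves arrive in an arbitrary order $\prec$ that is fixed in advance and known to the gambler.

\begin{theorem}\label{thm:order}
There is an absolute constant $C_1$ with the following property. For every shape of depth $d\ge2$ and every fixed order of the leaves, there is a rank-based rule with guarantee at least $\exp(-d/e-C_1\sqrt{d\ln d})$ for all hierarchically exchangeable families.
\end{theorem}

By Theorems~\ref{thm:brw} and~\ref{thm:upper}, the constant $1/e$ in the exponent is optimal. Our rule accepts a record at leaf $v$ independently with some probability $a(v)$. We want these probabilities to be large on average, while the expected number of accepted records before the maximum stays small.

For a node $y$ and a leaf $v$, let $s_y(v)$ be the fraction of leaves $w\in L(y)$ with $w\preceq v$. For $i\in[d]$ let
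\[
\rho_i(v)=n_i\int_0^1\prod_{y}\bigl(1-u\,s_y(v)\bigr)\dd u,
\]
where the product runs over the $n_i-1$ siblings $y$ of $v^i$. Then $1\le\rho_i(v)\le n_i$, and $\rho_i$ is non-increasing along $\prec$ on the leaves below any node of depth $i$.

\begin{lemma}\label{lem:union}
Suppose that $a:L\to[0,1]$ satisfies, for every $j\in[d]$ and every node $z$ of depth $j-1$,
\begin{equation}\label{eq:load}
\avg_{v\in L(z)}\,a(v)\prod_{i=j}^d\rho_i(v)\le\frac1{4d}.
\end{equation}
Then the rule selects the maximum of every shuffle with probability at least $\frac12\avg_{v\in L}a(v)$.
\end{lemma}
\begin{proof}
Condition on the maximum being at leaf $w$. The rankings of Lemma~\ref{lem:structure}(i) remain independent and uniform, except that each of $w^1,\dots,w^d$ is ranked first among its siblings. Let $v\prec w$, and let $j$ be the first index with $v^j\ne w^j$. If $v$ is a record, then the following event occurs for each $i\ge j$: no sibling $y\ne w^j$ of $v^i$ is both ranked above $v^i$ and has its maximum before $v$. These events depend on disjoint sets of rankings, so they are independent.

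The maximum of such a sibling $y$ has a uniform position in $L(y)$, which is determined by the rankings within its subtree. Generate the ranking of $v^i$ and these siblings from independent uniform scores in $[0,1]$, where smaller is better, and condition on the score $u$ of $v^i$. For $i>j$ this shows that the event has probability $\rho_i(v)/n_i$. For $i=j$ the probability is $\int_0^1g(u)\dd u$, where $g$ is the product in $\rho_j(v)$ without the factor for $w^j$. Since $g$ is non-increasing, $\int_0^1g(u)\dd u\le2\int_0^1(1-u)g(u)\dd u\le2\rho_j(v)/n_j$.

Thus $v$ is a record with conditional probability at most $2\prod_{i\ge j}(\rho_i(v)/n_i)$. We have $|L(w^{j-1})|=\prod_{i\ge j}n_i$. By a union bound and~\eqref{eq:load}, the rule stops before $w$ with probability at most $d\cdot2/(4d)=1/2$. It therefore selects $w$ with probability at least $a(w)/2$, and $w$ is uniform on $L$.
\end{proof}

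In the nested order with large groups, the numbers $\ln\rho_i(v)$ of a random leaf $v$ are approximately independent exponential variables. The next lemma says that this is the worst case in a convex sense.

\begin{lemma}\label{lem:convex}
Consider a tree of depth $\ell$ with any order $\prec$. Let $v$ be a uniformly random leaf, and let $Z_1,\dots,Z_\ell$ be exponential with mean one, independent of each other and of $v$. Let $g:L\to\R$ be non-decreasing along $\prec$, and let $\varphi:\R\to\R_+$ be non-decreasing and convex. Then
\[
\E\,\varphi\Bigl(g(v)-\sum_{i=1}^\ell\ln\rho_i(v)\Bigr)\ge\E\,\varphi\Bigl(g(v)-\sum_{i=1}^\ell Z_i\Bigr).
\]
\end{lemma}
\begin{proof}
We first show, for every depth $\ell\ge1$, that
\begin{equation}\label{eq:onelevel}
\E\,\varphi(g(v)-\ln\rho_1(v))\ge\E\,\varphi(g(v)-Z_1).
\end{equation}
Let $T$ be uniform on $(0,1]$ and let $v$ be the $\lceil NT\rceil$th leaf, so that $g$ and $\rho_1$ become functions of $T$. Write $n=n_1$ and $\bar s_k(t)=n\Pr[T\le t,\,v_1=k]\in[0,1]$, and note that $\avg_k\bar s_k(t)=t$. Define
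\[
H(t)=\int_0^1\frac{1-\prod_{k=1}^n(1-u\,\bar s_k(t))}{u}\dd u .
\]
On the interval belonging to a leaf $v$, the function $\bar s_{v_1}$ has slope $n$, and every other $\bar s_k$ is constant and equal to $s_k(v)$. Hence $H'=\rho_1$ except at finitely many points. By the inequality of arithmetic and geometric means,
\[
\int_t^1\rho_1(r)\dd r=H(1)-H(t)\le\int_0^1\frac{(1-ut)^n-(1-u)^n}{u}\dd u=\int_t^1\frac{1-(1-r)^n}{r}\dd r\le\int_t^1\frac{\mathrm{d}r}r .
\]
Let $\omega(t)=t\,\varphi'(g(t)+\ln t)$, where $\varphi'$ is the right derivative. This function is non-negative and non-decreasing, and $\omega(t)/t$ is bounded. Integrating the last inequality over the level sets of $\omega$ gives $\E[\omega(T)(1/T-\rho_1)]\ge0$. By convexity and $-\ln x\ge1-x$,
\[
\varphi(g-\ln\rho_1)-\varphi(g+\ln T)\ge-\varphi'(g+\ln T)\ln(\rho_1T)\ge\omega(T)\,(1/T-\rho_1).
\]
Thus $\E\,\varphi(g-\ln\rho_1)\ge\E\,\varphi(g(T)+\ln T)$. Now let $T'$ be an independent copy of $T$. As $g$ and $\ln$ are both non-decreasing, convexity gives
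\[
\varphi(g(T)+\ln T)+\varphi(g(T')+\ln T')\ge\varphi(g(T)+\ln T')+\varphi(g(T')+\ln T).
\]
Taking expectations proves~\eqref{eq:onelevel}, because $-\ln T'$ is exponential with mean one.

The lemma now follows by induction on $\ell$. Within each group, $g-\ln\rho_1$ is non-decreasing, and $\rho_2,\dots,\rho_\ell$ are the corresponding functions for that group with the induced order. By the induction hypothesis, the left-hand side is at least $\E\,\psi(g(v)-\ln\rho_1(v))$, where $\psi(x)=\E\,\varphi(x-Z_2-\dots-Z_\ell)$. It remains to apply~\eqref{eq:onelevel} to $\psi$.
\end{proof}

\begin{lemma}\label{lem:good}
Let $\eta\in(0,1)$ and $\lambda=((\ell+1)!/\eta)^{1/\ell}$. In a tree of depth $\ell\geq1$ with any order, at least an $e^{-\lambda}$ fraction of the leaves $v$ satisfy $s_\varnothing(v)\ge1-\eta$ and $\prod_i\rho_i(v)\le e^\lambda$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:convex} with $\varphi(x)=x^+$, and with $g(v)=\lambda$ if $s_\varnothing(v)\ge1-\eta$ and $g(v)=0$ otherwise. Since $\rho_i\ge1$, the left-hand side is at most $\lambda$ times the fraction in question. The right-hand side is at least
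\[
\eta\int_0^\lambda(\lambda-x)\frac{x^{\ell-1}e^{-x}}{(\ell-1)!}\dd x\ge\eta\,e^{-\lambda}\frac{\lambda^{\ell+1}}{(\ell+1)!}=\lambda e^{-\lambda}.\qedhere
\]
\end{proof}

The leaves provided by this lemma could be concentrated in a few subtrees, which would violate~\eqref{eq:load}. We prevent this by applying the lemma to blocks of levels.

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Let $\ell=\lceil\sqrt{d\ln d}\,\rceil$, $b=\lceil d/\ell\rceil$, and $D=b\ell$. Adding levels with $n_i=1$ does not change the problem, so we may assume that the depth is $D$. For $h\in[b]$, block $h$ consists of the levels $(h-1)\ell+1,\dots,h\ell$. Let $\eta=1/(2bD)$, let $\lambda$ be as in Lemma~\ref{lem:good}, and put $\kappa_h=(1-\eta)^{b-h}$ for $0\le h\le b$. For a node $y$ of depth $h\ell$, let $y^*$ be the first leaf in $L(y)$ with $s_y(y^*)\ge\kappa_h$.

Fix a node $z$ of depth $(h-1)\ell$. Consider the tree of depth $\ell$ with root $z$ whose leaves are the descendants $y$ of $z$ at depth $h\ell$, ordered according to the leaves $y^*$. Denote its functions by $\hat s$ and $\hat\rho$. Call $y$ \emph{good} if it satisfies the two conditions of Lemma~\ref{lem:good} in this tree, and let $f_z\ge e^{-\lambda}$ be the fraction of good nodes. Set $q(y)=e^{-\lambda}/f_z$ if $y$ is good and $q(y)=0$ otherwise. Then $q(y)\in[0,1]$, and the average of $q$ over these descendants of $z$ is exactly $e^{-\lambda}$. Define
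\[
a(v)=\frac{e^{-\lambda}}{8D}\prod_{h=1}^bq(v^{h\ell}).
\]

Suppose that $a(v)>0$. We show for $h=b,\dots,1$ that $v\succeq(v^{h\ell})^*$ and that the product of $\rho_i(v)$ over block $h$ is at most $e^\lambda\kappa_h^{-\ell}$. The first statement is trivial for $h=b$. Assume it for some $h$, and let $y=v^{h\ell}$ and $z=v^{(h-1)\ell}$. Every node $y'$ of depth $h\ell$ with $(y')^*\preceq y^*$ has $s_{y'}(v)\ge\kappa_h$. Hence $s_x(v)\ge\kappa_h\hat s_x(y)$ for every node $x$ of the tree with root $z$. Substituting $u'=\kappa_hu$ in the definition of $\rho_i$ gives $\rho_i(v)\le\hat\rho_i(y)/\kappa_h$ for each level $i$ of the block. As $y$ is good, the second statement for $h$ follows. Moreover, $s_z(v)\ge\kappa_h(1-\eta)=\kappa_{h-1}$, so $v\succeq z^*$, which is the first statement for $h-1$.

Now let level $j$ lie in block $h$, and let $z$ have depth $j-1$. We have $\prod_{h'}\kappa_{h'}^{-\ell}\le(1-\eta)^{-bD}\le2$ and $\rho_i\ge1$. So $\prod_{i\ge j}\rho_i(v)\le2e^{\lambda(b-h+1)}$ whenever $a(v)>0$. Bounding the factors $q$ of the first $h$ blocks by $1$ and averaging the others, we get $\avg_{v\in L(z)}a(v)\le e^{-\lambda(b-h+1)}/(8D)$. This verifies~\eqref{eq:load} for depth $D$, and Lemma~\ref{lem:union} gives a guarantee of $e^{-\lambda(b+1)}/(16D)$. By Stirling's formula $\lambda=\ell/e+O(\ln d)$, and therefore
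\[
\lambda(b+1)+\ln(16D)\le\frac de+O\Bigl(\ell+\frac{d\ln d}\ell\Bigr)=\frac de+O\bigl(\sqrt{d\ln d}\bigr).\qedhere
\]
\end{proof}

\section{Known Hierarchical Prior}\label{sec:upper}

We return to the nested order. Lemma~\ref{lem:dp} limits only rank-based rules, and only their probability of selecting the maximum of a shuffle. We now show that the same limit applies to the expected reward of arbitrary rules under a known prior.

\begin{theorem}\label{thm:upper}
Let $\vn$ be a shape of depth $d\geq1$, let $0\le m<n_1$ and $\delta>0$, and let $w_m$ be given by~\eqref{eq:dp} with $c=0$. There is a finite hierarchical prior with positive values such that, in the nested order, every stopping rule that does not stop in the first $m$ groups satisfies
\[
\E[X_\tau]\le\Bigl(\frac{n_1w_m}{n_1-m}+\delta\Bigr)\,\E\Bigl[\max_{v:v_1>m}X_v\Bigr].
\]
In particular, without samples the best guarantee for shape $\vn$ is $\gamma(\vn)$, and the best guarantee valid for all shapes of depth $d$ is $\gamma_d$, whether or not the joint distribution is known.
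\end{theorem}

The last sentence follows from the case $m=0$ and Theorem~\ref{thm:main}. Combining it with the usual argument for the ratio $1/2$~\cite{KS78,SC84} also settles the case of independent periods.

\begin{corollary}\label{cor:indep}
Consider sequences formed by concatenating independent families with known, not necessarily identical, distributions, each hierarchically exchangeable of depth $d\geq1$ and in the nested order. The best guarantee valid for all such sequences is $\gamma_d/(1+\gamma_d)$, which for $d=1$ is $1/(1+e)$.
\end{corollary}
\begin{proof}
Let the families have maxima $M_1,\dots,M_k$. Define a rule backwards, writing $c_i$ for its expected reward from family $i$ onward, with $c_{k+1}=0$. Run the rule of Theorem~\ref{thm:main} on family $i$, accept its choice if that exceeds $c_{i+1}$, and otherwise move on. Conditionally on $M_i$, the choice is $M_i$ with probability at least $\gamma_d$. Thus $c_i-c_{i+1}\ge\gamma_d\,\E[(M_i-c_{i+1})^+]\ge0$. Summing gives $c_1\ge\gamma_d\sum_i\E[(M_i-c_1)^+]\ge\gamma_d(\E[\max_iM_i]-c_1)$, which is the claimed guarantee.

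For tightness take two families, the first constant and equal to $1$. With probability $1-\eta$ the second is zero. Otherwise it is an instance of Theorem~\ref{thm:upper} with ratio at most $\gamma_d+\delta$, scaled so that its optimal stopping value is $1/\eta$. The gambler obtains at most $1$, and the prophet at least $1-\eta+1/(\gamma_d+\delta)$. Now let $\eta,\delta\to0$.
\end{proof}

The proof of Theorem~\ref{thm:upper} has the same two steps as the proof for $d=1$ in~\cite{CDFSZ}. The instances are now built from random words, which makes their values separated with high probability.

\subsection{A Hard Instance for Each Rule}

Fix $\eps\in(0,1)$, an integer $K\ge N^2/\eps$, $Q=K^d$, and $\Lambda=Q/\eps$. Give every node $z\ne\varnothing$ an independent uniform label $U_z\in[K]$. Let $Y_v\in[Q]$ be the position of the word $(U_{v^1},\dots,U_{v^d})$ in the increasing lexicographic order of $[K]^d$. For a set $S=\{s_1<\dots<s_Q\}$ of positive integers, \emph{instance $S$} has the values
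\[
X_v=\Lambda^{s_{Y_v}} .
\]
We write $\E_S$ for expectations in this instance. Let $N'=N(n_1-m)/n_1$ be the number of leaves outside the first $m$ groups. All rules below stop only at such leaves.

\begin{proposition}\label{prop:hard}
There is an integer $p$ such that for every stopping rule there is a set $S\subseteq[p]$ of size $Q$ with
\[
\E_S[X_\tau]\le\alpha_\eps\,\E_S\Bigl[\max_{v:v_1>m}X_v\Bigr],\qquad\text{where }\alpha_\eps=\frac{(w_m+3\eps)N}{(1-\eps)N'} .
\]
\end{proposition}
\begin{proof}
Given a rule, color each subset $\{a_1<\dots<a_N\}$ of $[p]$ with the table of the integers
\[
\Bigl\lfloor\frac N\eps\,r_i\bigl(\Lambda^{a_{\pi(1)}},\dots,\Lambda^{a_{\pi(i)}}\bigr)\Bigr\rfloor,\qquad i\in[N],\quad\pi\text{ a permutation of }[i].
\]
The number of colors is bounded in terms of $N$ and $\eps$. By the finite version of Ramsey's theorem~\cite{Ram30}, we can choose $p$ independently of the rule so that some subset of size $Q+N$ has all its $N$-subsets colored alike. Let $S$ consist of its $Q$ smallest elements. Any $i\le N$ elements of $S$ are the smallest $i$ elements of one of these $N$-subsets. On distinct values of instance $S$, rounding each $r_i$ down to a multiple of $\eps/N$ therefore yields a rank-based rule. On each input with distinct values, the two rules can be coupled so that they make the same choice with probability at least $1-\eps$.

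Let $\mathcal D$ be the event that no two siblings have equal labels, and let $\mathcal E$ be the event that $Y_v=Q$ for some $v$. For each $v$ we have $\Pr[Y_v=Q]=1/Q$. Given $Y_v=Q$, each of the at most $N^2$ pairs of siblings has equal labels with probability $1/K$, so $\mathcal D$ fails with probability at most $\eps$. Hence $\Pr[\mathcal E\setminus\mathcal D]\le\eps N/Q$ and $\Pr[\mathcal E\cap\mathcal D]\le N/Q$.

On $\mathcal D$ the values are distinct and separated. The event $\mathcal E\cap\mathcal D$ is invariant under automorphisms, so conditionally on it $X$ is a mixture of shuffles of separated vectors. By Lemma~\ref{lem:dp} and the coupling, the rule then selects the maximum with probability at most $w_m+\eps$. It thus selects the value $\Lambda^{s_Q}$ with unconditional probability at most $(w_m+2\eps)N/Q$. Every other value is at most $\Lambda^{s_Q-1}=\eps\Lambda^{s_Q}/Q$, and so
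\[
\E_S[X_\tau]\le(w_m+3\eps)\frac NQ\Lambda^{s_Q}.
\]
On the other hand, the events $\{Y_v=Q\}\cap\mathcal D$ are disjoint, and each has probability at least $(1-\eps)/Q$. The prophet therefore obtains at least $(1-\eps)\frac{N'}Q\Lambda^{s_Q}$.
\end{proof}

\subsection{One Prior for All Rules}

Consider the zero-sum game in which the maximizer chooses a deterministic stopping rule on the values $\Lambda,\Lambda^2,\dots,\Lambda^p$, the minimizer chooses a set $S\subseteq[p]$ of size $Q$, and the payoff is
\[
\E_S[X_\tau]-\alpha_\eps\,\E_S\Bigl[\max_{v:v_1>m}X_v\Bigr].
\]
Both players have finitely many pure strategies. A mixture of deterministic rules is equivalent to the stopping rule that uses its conditional stopping probabilities. Conversely, every stopping rule becomes such a mixture when its coins are tossed in advance.

By Proposition~\ref{prop:hard}, the value of the game is at most zero. The minimax theorem provides a distribution of $S$ against which every rule has an expected payoff of at most zero.

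This distribution defines a finite hierarchical prior. Given $S$, let the parameter of a word of length $d$ be its value in instance $S$. For $j<d$, let the parameter of a word $(y_1,\dots,y_j)$ be the distribution of the parameter of $(y_1,\dots,y_j,U)$, where $U$ is uniform on $[K]$. Assign to each node the parameter of the word of labels on its path. The children of a node then draw their parameters independently from the parameter of that node, and the prior is the distribution of the parameter of the empty word. Since $\alpha_\eps\to n_1w_m/(n_1-m)$ as $\eps\to0$, Theorem~\ref{thm:upper} follows.

\end{document}
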